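# THE OPTIMAL ORDER OF A SAFEGUARDED, AFFINE INVARIANT BRACKETING SCHEME WITHOUT MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study deterministic, affine invariant schemes for univariate minimization that use Hager's bracket update and choose each new point from the values and derivatives at the two current endpoints alone. A scheme is safeguarded if it halves the bracket within a fixed number of iterations for every objective, convex or not. At a nondegenerate minimizer of a function with four, five or six continuous derivatives, the best order of a safeguarded scheme is exactly $4^{1/3}\approx1.587$. Even for entire functions it is at most $8^{1/4}\approx1.682$. One bit of memory restores quadratic convergence.

## 1. INTRODUCTION

Hager's Cubic Algorithm [1] minimizes a function $f$ of one variable using one value and one derivative per iteration. Bisection steps ensure convergence, and they do not spoil the quadratic rate of Hermite cubic interpolation at a minimizer $\alpha$ where $f$ is $C^4$ and $f''(\alpha)>0$. The algorithm remembers more than its current bracket: it also keeps an earlier iterate and a bound on the step. An example in [1] shows that cubic interpolation at the two endpoints alone can converge linearly. This paper determines how much speed must be lost when the extra memory is removed.

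An *endpoint rule* is any deterministic, affine invariant way of choosing the next point from the values and derivatives at the ends of the bracket. The bracket is then updated as in [1]. The rule need not be continuous or related to interpolation. It is *safeguarded* if, for some $M$, it halves the bracket in $M$ iterations for every objective, including nonconvex ones. Let $e_k$ be the error in the best point after $k$ iterations. We prove the following.

* There is a safeguarded endpoint rule for which $e_k\le C\exp(-\beta4^{k/3})$ whenever $f$ is $C^4$ near the limit $\alpha$ and $f''(\alpha)>0$. The positive constants $C$ and $\beta$ depend on $f$ and the starting bracket.
* For every safeguarded endpoint rule there is a $C^6$ function, strongly convex on the starting bracket, for which $e_k\ge\exp(-C4^{k/3})$ for all $k$. There is also an entire function, strongly convex on the starting bracket, for which $e_k\ge\exp(-C8^{k/4})$.
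* With one stored bit, a safeguarded scheme converges quadratically under the assumptions of the first statement.

Thus, within this class, the global guarantee does interfere with the local rate. The reason is a restriction on short steps, derived in Section 2. Section 3 collects local estimates, and Sections 4 and 5 present and analyze an optimal rule. The lower bounds are in Section 6 and the one-bit scheme is in Section 7. Exact arithmetic is assumed throughout.

The closest earlier work falls into three groups. Interpolation schemes for minimization are analyzed by Tamir [2]. When values and derivatives at more and more points are retained, orders approaching $1+\sqrt2$ are obtained (see also Cassel [3]).

Safeguards on the width of the bracket appear in the line search of Moré and Thuente [4] and in the root finders of Alefeld and Potra [5] and Oliveira and Takahashi [6]. These methods remember an earlier width or an iteration count, and the Illinois method [7] remembers a modified function value. The idea of deliberately stepping past an interpolation estimate, which we use repeatedly, is found in [5–7].

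Limits on the order of root finders are due to Rissanen [8] and to Brent, Winograd and Wolfe [9]. Recently, Wang, Chen and Xia [10] found minimax rates for concave equations of finite smoothness when memory is unrestricted, and Colbrook [11] proved the Kung–Traub bound for local iterations without memory. The worst-case cost of finding a stationary point in one variable is determined in [12, 13]. These results do not address the order that remains when a method has no memory and must also give a worst-case guarantee. Our construction of hard functions uses the standard device of perturbing $f$ without changing earlier answers, as in [9, 10].

## 2. THE BRACKETING STRATEGY

Let $f$ be differentiable. As in [1, 14], a *bracket* is an ordered pair $[a,b]$ of distinct points such that

$$f'(a)(b-a)\le0\quad\text{and}\quad f(a)\le f(b).\tag{1}$$

Either point may be the larger. Given $c$ strictly between them, rules (R$_3$)–(R$_5$) of [1] produce the following new bracket:

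* $[c,a]$ if $f(c)<f(a)$ and $f'(c)(b-a)\ge0$, or if $f(c)=f(a)$ and $f'(c)(b-a)>0$;
* $[c,b]$ if $f(c)<f(a)$ and $f'(c)(b-a)<0$, or if $f(c)=f(a)$, $f'(c)(b-a)\le0$ and $f'(a)=0$;
* $[a,c]$ in all other cases.

Iteration $k$ evaluates $f$ and $f'$ at $c_k$ and takes $[a_k,b_k]$ to $[a_{k+1},b_{k+1}]$. The point $a_k$ has the least value found so far. We use Lemma 1 of [1], which states that if the brackets shrink to a point $\alpha$ near which $f$ is $C^2$, then $f'(\alpha)=0$ and $f''(\alpha)\ge0$. We often omit the index $k$ and mark quantities belonging to the next bracket by a subscript $+$.

Define

$$\Delta=b-a,\quad w=|\Delta|,\quad d_0=f'(a)\Delta,\quad F=f(b)-f(a),\quad d_1=f'(b)\Delta .$$

An *endpoint rule* has the form

$$c=a+\psi\Delta,\qquad\psi=\psi(d_0,F,d_1)\in(0,1),\tag{2}$$

where $\psi$ is unchanged when its three arguments are multiplied by the same positive number. These are exactly the rules based on endpoint data that commute with invertible affine changes of the variable and increasing affine changes of $f$. The invariance also keeps a rule from using the trailing digits of $a$ and $b$ as exact storage.

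The rule is *safeguarded* if there is an integer $M$ such that $w_M\le w_0/2$ for every polynomial $f$ and every starting bracket. Any finite set of values and derivatives is matched by a polynomial, so it follows that $w_{k+M}\le w_k/2$ for every differentiable $f$ and every $k$.

Rapid contraction of the bracket requires small values of $\psi$. However, a small $\psi$ achieves almost nothing if the new bracket turns out to be $[c,b]$. The next two lemmas show that the quantity

$$q=1-2F/d_1,\tag{3}$$

defined when $d_1>0$, decides when this risk can be taken.

**Lemma 1**

If $d_1>0$, $q\le\psi$, and the new bracket is $[c,b]$, then $q_+\le0$.

*Proof.* The update multiplies $d_1$ by $1-\psi$ and does not decrease $F$. Hence $1-q_+\ge(1-q)/(1-\psi)\ge1$. □

So a rule that takes short steps only when $0<q\le\psi$ never follows a failed short step with another short step. The function values record the failure. Near $q=0$, every safeguarded rule must behave in essentially this way.

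**Lemma 2**

For every safeguarded endpoint rule there exists $\eta\in(0,1)$ such that, whenever $d_0<0<d_1$ and $|q|<\eta$,

$$\text{either}\quad\psi\ge\eta\quad\text{or}\quad0\le q\le\psi.\tag{4}$$

*Proof.* To data with $d_0<0<d_1$ and $|q|<1$, attach the closed interval $I$ with left end $1-q$ and right end $(1-q)/(1-\psi)$. It contains $1$ exactly when $0\le q\le\psi$.

If the lemma fails, there is a sequence of data with $q\to0$ and $\psi\to0$ whose intervals all omit $1$. Both ends of these intervals tend to $1$, so infinitely many of them are pairwise disjoint. Choose $M$ of these with $\psi<1/(2M)$ and number them from left to right. Then

$$(1-q_{j+1})(1-\psi_j)>1-q_j,\qquad1\le j<M.\tag{5}$$

Set $x_1=0$ and $x_{j+1}=x_j+\psi_j(1-x_j)$. Let $f$ be a polynomial with $f(1)=0$, $f'(1)=2$, and

$$f(x_j)=-(1-q_j)(1-x_j),\qquad f'(x_j)=2d_0^{(j)}/d_1^{(j)},\qquad1\le j\le M.$$

Require also $f(x_{M+1})<f(x_M)$ and $f'(x_{M+1})<0$.

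The data of $[x_j,1]$ are a positive multiple of the $j$th chosen triple, so the rule selects $x_{j+1}$. By (5) the values $f(x_j)$ decrease strictly, and the derivatives are negative. The next bracket is therefore $[x_{j+1},1]$. Starting from $[0,1]$, we obtain $w_M=\prod(1-\psi_j)>1/2$, a contradiction. □

## 3. CUBIC APPROXIMATIONS

Suppose that $d_0<0<d_1$. The Hermite cubic for the bracket has exactly one stationary point $a+m\Delta$ with $0<m<1$, and this point is a local minimizer. By [1, equation (A.5)],

$$m=\frac{d_0}{d_0+v-\sqrt{v^2-d_0d_1}},\qquad v=d_0+d_1-3F.$$

We also use the ratios $r=-d_0/d_1$ and $\gamma=(d_0+d_1-2F)/(d_1-d_0)$, which satisfy

$$q=r+(1+r)\gamma.\tag{6}$$

Assume that the brackets shrink to $\alpha$, that $f$ is $C^4$ near $\alpha$, and that $f''(\alpha)>0$. For large $k$, the function is strictly convex on the bracket and is minimized there at $\alpha$. Hence either $a_k=\alpha$ for all large $k$, or $a_k\ne\alpha$ for all large $k$. In the second case we call the run *regular*. Statements about regular runs refer to large $k$, and their constants may depend on the run.

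In a regular run $d_0<0<d_1$. The new bracket is $[c,b]$ exactly when $c$ lies between $a$ and $\alpha$. Taylor's theorem gives, for $x$ and $y$ in the bracket,

$$f(x)\le f(y)\quad\Longrightarrow\quad|x-\alpha|\le(1+o(1))|y-\alpha|.\tag{7}$$

Put

$$e=|a-\alpha|,\quad\tau=e/w,\quad W=\log(1/w),\quad L=\log(1/e),\quad D=\frac{f'''(\alpha)}{6f''(\alpha)}.$$

By (7), $\tau\le1/2+o(1)$.

**Lemma 3**

In a regular run,

$$m=\tau(1+O(w^2)),\qquad\gamma=D\Delta+O(w^2),\qquad r=\frac{\tau}{1-\tau}(1+O(w)).$$

*Proof.* Let $p$ be the Hermite cubic. By Rolle's theorem, $f'-p'$ vanishes at $a$, at $b$, and at a point between them. Thus $p'(\alpha)=O(ew^2)$, and $p''=f''+O(w^2)$ on the bracket. The minimizer of $p$ is therefore within $O(ew^2)$ of $\alpha$, which is the first estimate.

The error formula for the trapezoidal rule gives $d_0+d_1-2F=f'''(\xi)\Delta^3/6$, while $d_1-d_0=f''(\zeta)\Delta^2$. Here $\xi$ and $\zeta$ lie in the bracket, and the second estimate follows. The third follows from $f'(x)=f''(\alpha)(x-\alpha)(1+O(w))$. □

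Since $m$ is an accurate estimate of $\tau$, a rule can place $c$ so that the next value of $m$ is near a chosen target $\mu$.

**Lemma 4**

The following hold in a regular run.

(a) Suppose that $\psi=m/\mu\le1/2$, where $0<\mu\le2/5$ or $\mu=1/2$. Then $w_+=\psi w$ and $m_+=\mu(1+O(w^2))$.

(b) Let $0\le\mu\le1/10$. Suppose that $\psi=m/(1-\mu)$, or that $m\ge1/5$ and $\psi=(m-\mu)/(1-\mu)$. Then $m_+=\mu+O(w^2)$. If $\mu/w^2$ exceeds a suitable constant, the new bracket is $[c,a]$ for the first choice and $[c,b]$ for the second.

*Proof.* By Lemma 3 it suffices to estimate $\tau_+$.

In (a), $\tau/\psi=\mu(1+O(w^2))<1$, so the new endpoints are $a$ and $c$. If $\mu\le2/5$, then (7) shows that $\tau_+=\tau/\psi$. If $\mu=1/2$, the estimate holds for either ordering of the endpoints.

For the first choice in (b), $(\psi-\tau)/\psi=\mu+O(w^2)$. If this number is positive, the new bracket is $[c,a]$ and the number equals $\tau_+$. Otherwise $\mu=O(w^2)$ and $\tau_+=(\tau-\psi)/(1-\psi)=O(w^2)$.

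For the second choice, $(\tau-\psi)/(1-\psi)=\mu+O(w^2)$. If this is positive, the new bracket is $[c,b]$ and the number equals $\tau_+$. Otherwise $\mu=O(w^2)$ and $\tau_+=(\psi-\tau)/\psi=O(w^2)$, because $\psi\ge1/10$. □

## 4. THE HYBRID METHOD

When $\tau$ is small, (6) and Lemma 3 give $q\approx\tau+\tau^2+D\Delta$. To evaluate very near $\alpha$ we need $\psi\approx\tau$, and (4) allows this only when, roughly,

$$\tau^2\le-D\Delta\le\tau.$$

A step just past $\alpha$ reverses the sign of $\Delta$, so it cannot be repeated at once. For $D\ne0$ our method follows the cycle in Table 1, which raises the width to the fourth power in three iterations.

*Table 1. One cycle when $D\neq0$, with constants and logarithms omitted*

| Step applied | $w$ | $\tau$ | Sign of $D\Delta$ |
|---|---|---|---|
| 2 | $h$ | $1$ | either |
| 3 | $h$ | $h$ | $-$ |
| 4 | $h^2$ | $h^2$ | $+$ |
| 2 | $h^4$ | $1$ | $+$ |

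When $D=0$, the ratio $\gamma$ need not reveal the scale of the bracket. The method then reads a substitute from $|m-1/3|$, which the preceding step has arranged.

For $x>0$, let $\langle x\rangle$ be the least integer power of $4$ that is at least $x$, and let $\langle0\rangle=0$. Call $m$ *marked* if $|4^jm-1|\le1/10$ for some integer $j\ge4$. Each iteration uses the first of the following steps that applies.

*Endpoint Algorithm*

**Step 1.** If $d_0=0$, $d_1\le0$ or $m>3/5$, take $\psi=1/2$.

**Step 2.** If $m\ge1/5$, set

$$\delta=|m-\tfrac13|,\qquad\mu=\min\bigl\{4^{-4},\ \langle\max\{2|\gamma|,\delta^{8/3}\}\rangle\bigr\}.$$

Take $\psi=m/(1-\mu)$ if $\gamma>0$, and $\psi=(m-\mu)/(1-\mu)$ otherwise.

**Step 3.** If $m$ is marked and $\gamma\le-m/50$, set $\mu=\langle m^2\log(1/m)\rangle$. Take $\psi=m/(1-\mu)$, provided that $0<q\le\psi$.

**Step 4.** If $m$ is marked and $\gamma>-m/50$, take $\psi=m/(\frac13+m)$, provided that $0<q\le\psi$.

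**Step 5.** In all remaining cases, take $\psi=m/(2\langle m\rangle)$.

Since $m$, $\gamma$ and $q$ are unchanged by positive scaling of the data, this is an endpoint rule.

## 5. CONVERGENCE

We first verify the safeguard.

**Theorem 1**

For every differentiable $f$ and every starting bracket, the Endpoint Algorithm satisfies $w_{k+2}\le\frac78w_k$. The brackets shrink to a point $\alpha$. If $f$ is $C^2$ near $\alpha$, then $f'(\alpha)=0$ and $f''(\alpha)\ge0$.

*Proof.* Steps 1, 2 and 5 have $1/8\le\psi\le7/8$, so they give $w_+\le\frac78w$. Steps 3 and 4 have $\psi<1/8$, so they give $w_+<w/8$ unless the new bracket is $[c,b]$. In that event $q_+\le0$ by Lemma 1, and the next iteration uses Step 1, 2 or 5. The last assertion is Lemma 1 of [1]. □

**Theorem 2**

Suppose that $f$ is $C^4$ near the limit $\alpha$ of the Endpoint Algorithm and that $f''(\alpha)>0$. Then either $a_k=\alpha$ for all large $k$, or there are $C,\beta>0$ such that

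$$e_k\le w_k\le C\exp(-\beta4^{k/3})\quad\text{for all }k.$$

*Proof.* Assume that the run is regular, and put $\lambda=4^{1/3}$. We must show that $W_k\ge\beta\lambda^k$ for large $k$. Only large $k$ are considered below, so Step 1 does not occur. We begin with three observations.

(A) *If $m$ is marked and $|\gamma|\le0.6m$, then Step 3 or Step 4 is used.* Since $m\le1.1/256$, Lemma 3 gives $0.99m\le r\le1.01m$. By (6), $0<q<2m$, and $q<m$ if $\gamma\le-m/50$. Step 3 has $\psi\ge m$ and Step 4 has $\psi>2m$, so the relevant proviso holds.

(B) *After Step 5, the run reaches Step 2 with $\delta>1/7$.* By Lemma 4(a), Step 5 gives $m_+=2\cdot4^{-j}(1+o(1))$ for some $j\ge1$. This number is not marked. If $j\ge2$, Step 5 is used again and $j$ drops by one. If $j=1$, Step 2 is used with $\delta=1/6+o(1)$.

(C) *Suppose that iteration $k$ uses Step 2 with*

$$\delta^{8/3}\ge\max\{2|\gamma|,\,w^{7/4}\},\tag{8}$$

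*and that iteration $k+1$ uses Step 4. Then iteration $k+2$ uses Step 2, and*

$$\delta_{k+2}\le\min\{1/200,\ 5\delta_k^{8/3}\},\qquad w_{k+2}^{7/4}\le\delta_{k+2}^{8/3}.\tag{9}$$

Indeed, $w_k^{7/4}\le\mu_k\le\min\{4^{-4},4\delta_k^{8/3}\}$. Lemma 4 gives $m_{k+1}=\mu_k(1+o(1))$ and $m_{k+2}=\frac13+m_{k+1}+O(w_k^2)$. Hence $\delta_{k+2}=\mu_k(1+o(1))$. Moreover $w_{k+2}\le4\mu_kw_k$, so

$$w_{k+2}^{7/4}\big/\delta_{k+2}^{8/3}=O\bigl(w_k^{7/4}\mu_k^{-11/12}\bigr)=O\bigl(w_k^{7/48}\bigr).$$

This proves (9).

If Steps 2 and 4 eventually alternate, with (8) holding at each Step 2, then (9) gives $W_k\ge\beta(8/3)^{k/2}$ for some $\beta>0$. Since $8/3>\lambda^2$, the theorem holds for such a run.

*Case 1: $D\ne0$.* Here $\gamma=D\Delta(1+o(1))$. At Step 2 we have $\mu\ge2|\gamma|$, so $\mu/w^2$ is large. By Lemma 4(b), $m_+=\mu(1+o(1))$ is marked, and the choice of side gives

$$\gamma_+<0,\qquad|\gamma|/6\le|\gamma_+|\le|\gamma|.$$

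By (A), Step 3 or Step 4 follows. If (8) fails, then $\delta^{8/3}<2|\gamma|$ and $\mu<8|\gamma|$. In that event $|\gamma_+|>\mu/48\ge m_+/50$, so Step 3 follows.

Steps 4 and 5 both lead to Step 2. Hence, if Step 3 occurs only finitely often, Steps 2 and 4 eventually alternate with (8) in force, and we are done.

Otherwise, let iteration $k$ use Step 3. Write $X\asymp Y$ when $X/Y$ lies between positive constants. The conditions $q>0$ and $\gamma\le-m/50$ give $m_k\asymp|\gamma_k|\asymp w_k$. By Lemma 4(b), $m_{k+1}$ is marked and

$$m_{k+1}\asymp w_k^2W_k,\qquad w_{k+1}\asymp w_k^2,\qquad\gamma_{k+1}=o(m_{k+1}).$$

Thus Step 4 is used, and Step 2 follows with

$$w_{k+2}\asymp w_k^4W_k,\qquad\delta_{k+2}\asymp w_k^2W_k.$$

Since $\delta_{k+2}^{8/3}=o(w_{k+2})$, condition (8) fails and iteration $k+3$ uses Step 3 again. The cycle therefore persists, and along it

$$W_{k+3}\ge4W_k-\log W_k-O(1).$$

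These $W_k$ grow at least geometrically, so the relative losses $(\log W_k+O(1))/W_k$ are summable. Consequently $W_k\ge\beta4^{k/3}$.

*Case 2: $D=0$.* Now $\gamma=O(w^2)$. If (8) holds at some Step 2, then $m_+$ is marked and $\gamma_+=o(m_+)$, so Step 4 follows. By (9), condition (8) holds at the next Step 2. The two steps then alternate forever, and we are done.

We may therefore assume that (8) fails at every Step 2. By (B), Step 5 does not occur. At Step 2 we have $\mu\le4w^{7/4}$. At Step 3 we have $m\le50|\gamma|=O(w^2)$, so $\mu=O(w^2)$. In both cases Lemma 4(b) gives $m_+=O(w^{7/4})$. Thus Steps 2 and 3 are followed by Step 3 or 4, while Step 4 is followed by Step 2.

Step 3 cannot produce $[c,b]$, since Lemma 1 would then force Step 5. Step 4 does not produce it either, by Lemma 4(a). So whenever iteration $k$ uses Step 3 or 4, we have $w_{k+1}\le3m_kw_k$ with $m_k=O(w_{k-1}^{7/4})$. Hence

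$$W_{k+1}\ge W_k+\tfrac53W_{k-1}.\tag{10}$$

We claim that $W_k\ge\beta\lambda^{k-1}$ if iteration $k-1$ uses Step 2, and $W_k\ge\beta\lambda^k$ otherwise. Choose $\beta>0$ so that this holds at two consecutive large indices. There are three possibilities in the induction.

* If iteration $k$ uses Step 2, then iteration $k-1$ does not, and $W_{k+1}\ge W_k\ge\beta\lambda^k$.
* If iteration $k-1$ uses Step 2, then iteration $k-2$ does not, and (10) gives $W_{k+1}\ge\frac83W_{k-1}\ge\beta\lambda^{k+1}$.
* If neither uses Step 2, then (10) gives $W_{k+1}\ge\beta\lambda^{k-2}(\lambda^2+\frac53)\ge\beta\lambda^{k+1}$, since $\lambda^2+\frac53>4$. □

## 6. THE LOWER BOUND

We now show that no safeguarded endpoint rule has a higher order. First we need functions whose minimizers cannot be located too quickly by chance. Let $X_k=\{a_0,b_0,c_0,\dots,c_{k-1}\}$ and $\ell(y)=\log(1/|y-\alpha|)$, so that $L_k=\ell(a_k)$.

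**Lemma 5**

Fix an endpoint rule, and let $J=[-1/4,1/4]$ and $[a_0,b_0]=[-1/8,1/4]$. For each of (i) and (ii) below there is a function $f$ with that property, such that $1/2\le f''\le3/2$ and $f'''\ge3/4$ on $J$, and such that the minimizer $\alpha$ of $f$ on $J$ is never evaluated.

(i) $f$ is $C^6$, and $L_{k+1}\le L_k+4\max\{\ell(y):y\in X_k,\ y\ne a_k\}+O(k^2)$.

(ii) $f$ is entire, and $L_{k+1}\le2\sum_{y\in X_k}\ell(y)+O(k^2)$.

The proof is in the Appendix. Since $a_k$ is the best point, $e_k\le\sqrt3\,|y-\alpha|$ for all $y\in X_k$. In particular, (i) implies

$$L_{k+1}\le5L_k+O(k^2).\tag{11}$$

Next we turn Lemma 2 into restrictions on successive brackets. Consider a regular run of a safeguarded rule with $D\ne0$. By (6) and Lemma 3,

$$q=\frac{\tau}{1-\tau}+D\Delta+O(\tau w+w^2).$$

We can therefore fix $\tau_0\in(0,\eta/4)$ such that, for large $k$ and $\tau<\tau_0$, we have $|q|<\eta$ and

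$$q=\tau+\frac{\tau^2}{1-\tau}+\theta D\Delta\quad\text{for some }\theta\text{ with }\tfrac12\le\theta\le2.\tag{12}$$

For large $k$, the brackets fall into four disjoint classes:

* **B**: $\tau\ge\tau_0$.
* **N**: $D\Delta<0$ and $\tau<w^{2/5}$.
* **Q**: $D\Delta>0$ and $\tau<\tau_0|D|w/2$.
* **P**: all other brackets.

Outside **B**, both (4) and (12) apply. Call a bracket *free* if it is in **B**, or if it is in **N** and $\psi<\eta$. We write $X\preceq Y$ for $X\le Y+O(1)$.

**Lemma 6**

In a regular run of a safeguarded endpoint rule with $D\ne0$, the following hold for large $k$.

(a) Always $W\le L$ and $W_+\preceq L$. In **B** we have $L\preceq W$. In **P**, and for free brackets in **N**, we have $L\preceq2W$.

(b) In **Q** we have $L_+=L$ and $W_+\preceq2W$, and the next bracket is in **Q** or **P**.

(c) In **P** we have $L_+\preceq\frac43L$, and the next bracket is in **B** or **P**.

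(d) For a bracket in **N** that is not free, $L_+=L$ and $W_+\preceq W$, and the next bracket is not in **Q**.

(e) If two successive brackets are in **N**, then $W_+\preceq\frac{10}7W$.

(f) Only a free bracket can be followed by $[c,b]$.

*Proof.* (a) Clearly $e\le w$. The new bracket contains $\alpha$ and one of the old endpoints, so $w_+\ge e/2$ by (7). The bounds in **B** and **P** follow from the definitions. For a free bracket in **N**, (4) gives $q\ge0$, and then (12) gives $\tau\ge|D|w/4$.

(b) By (4) and (12), $\psi\ge\min\{\eta,q\}\ge|D|w/2$. Hence $\tau/\psi<\tau_0$. The new bracket is $[a,c]$, with $w_+=\psi w$, $\tau_+<\tau_0$ and $D\Delta_+>0$.

(c) In **P**, either $D\Delta>0$ or $\tau^2\ge w^{4/5}$. In both cases (4) and (12) give $\psi-\tau\ge\kappa(\tau^2+w)$ for a constant $\kappa>0$. Thus $c$ lies beyond $\alpha$, and the weighted arithmetic–geometric mean inequality gives

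$$|c-\alpha|\ge\kappa(e^2/w+w^2)\ge\kappa e^{4/3}.$$

This proves the bound on $L_+$. If the new bracket is $[a,c]$, then $\tau$ increases, $w$ decreases, and $\Delta$ keeps its sign. If it is $[c,a]$, then $w_+\le3e$, so $\tau_+$ is at least a constant multiple of $w_+^{1/3}$. Either way, the new bracket is in neither **N** nor **Q**.

(d) Here $\psi\ge\eta>4\tau$. The new bracket is $[a,c]$, with $w_+\ge\eta w$ and $D\Delta_+<0$.

(e) By (d), we may assume that the first bracket is free. Since $\Delta$ keeps its sign, the second is $[c,b]$ or $[a,c]$. For $[c,b]$ we have $w_+\ge w/2$. For $[a,c]$, the definition of **N** gives $\frac75W_+<L_+=L\preceq2W$.

(f) This was shown in the proofs of (b)–(d). □

**Theorem 3**

Let a safeguarded endpoint rule start from $[-1/8,1/4]$. There exist functions, strongly convex on this interval, and a constant $C$ such that:

(i) the first function is $C^6$, and $e_k\ge\exp(-C4^{k/3})$ for all $k$;

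(ii) the second function is entire, and $e_k\ge\exp(-C8^{k/4})$ for all $k$.

*Proof.* Take the functions of Lemma 5. Their runs are regular and have $D>0$. Let $\lambda=4^{1/3}$ in case (i) and $\lambda=8^{1/4}$ in case (ii). In both cases $10/7<\lambda<2$ and $\lambda^3\ge4$.

The run cannot remain in **Q**, since $L$ is constant there while $L\ge W\to\infty$. Choose $k_0\ge1$ so that Lemma 6 applies from $k_0$ on and bracket $k_0$ is not in **Q**. Define $U_{k+1}=\lambda U_k+Kk^2$ for $k\ge k_0$, where $K$ and $U_{k_0}$ are large. Then $U_k=O(\lambda^k)$. We prove by induction that

$$W_k\le U_k\ \text{ always},\qquad W_k\le U_k/\lambda\ \text{ in }\mathbf N,\qquad L_k\le\lambda U_k\ \text{ in }\mathbf P.\tag{13}$$

This holds at $k_0$ by the choice of $U_{k_0}$. Assume it through index $k$. None of the implied constants below depends on $K$.

*Accuracy of the earlier points.* By Lemma 6(a) and (13), a free bracket with index $n$ between $k_0$ and $k$ satisfies

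$$L_n\preceq U_n\ \text{ in }\mathbf B,\qquad L_n\preceq2U_n/\lambda\ \text{ in either class}.\tag{14}$$

Iteration $n-1$ adds one point $y_n$ to the set of evaluated points other than the best one. If its outcome is $[c,b]$, then $y_n=a_{n-1}$ and bracket $n-1$ is free. Otherwise $y_n=b_n$ and $\ell(y_n)\preceq W_n$. Since $2/\lambda\le\lambda$, in either event

$$\ell(y_n)\preceq U_n,\qquad k_0<n\le k.\tag{15}$$

The points of $X_{k_0}$ contribute only constants.

*The gain from a free bracket.* We claim that if $k_0\le i\le k$ and bracket $i$ is free, then for each integer $j\ge1$,

$$\text{either}\quad j\le3\ \text{ and }\ 2^{j-1}L_i\preceq\lambda^jU_i,\qquad\text{or}\quad L_{i+1}\le\lambda^jU_i+O(i^2).\tag{16}$$

The index $i=k_0$ is covered by the error term, so let $i>k_0$.

In case (ii), Lemma 5, (14) and (15) give

$$L_{i+1}\le2\Bigl(\frac2\lambda+\frac\lambda{\lambda-1}\Bigr)U_i+O(i^2).$$

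The coefficient is less than $7.4$, while $\lambda^4=8$. This proves (16) for $j\ge4$. For $j\le3$, use (14) and $2^j\le\lambda^{j+1}$.

In case (i), suppose first that bracket $i$ is in **B**. Then $L_i\preceq U_i$, and (11) gives $L_{i+1}\le5U_i+O(i^2)$. Now (16) follows because $2^{j-1}\le\lambda^j$ for $j\le3$ and $5<\lambda^4$.

Suppose next that bracket $i$ is in **N**. For $j\le2$, (14) suffices. For $j\ge3$ it is enough to show that $L_{i+1}\le4U_i+O(i^2)$. There are two possibilities.

* Bracket $i$ arose as $[c,b]$ from a bracket in **N**. Then $W_i\preceq W_{i-1}\le U_i/\lambda^2$. Lemma 6(a) and (11) give $L_{i+1}\le(10/\lambda^2)U_i+O(i^2)$, and $10/\lambda^2<4$.
* Otherwise $y_i=b_i$, or bracket $i-1$ is in **B** and $y_i=a_{i-1}$. In both events $\ell(y_i)\preceq U_i/\lambda$. By (15), the earlier $y_n$ satisfy the same bound. Lemma 5(i) gives $L_{i+1}\le(6/\lambda)U_i+O(i^2)$, and $6/\lambda<4$.

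This proves (16).

*The induction step.* It suffices to establish the following bounds up to an error $O(k^2)$, which a large $K$ absorbs:

$$W_{k+1}\le\lambda U_k\ \text{ always},\qquad W_{k+1}\le U_k\ \text{ in }\mathbf N,\qquad L_{k+1}\le\lambda^2U_k\ \text{ in }\mathbf P.$$

The classes here refer to bracket $k+1$.

If bracket $k$ is in **P**, then $W_{k+1}\preceq L_k\le\lambda U_k$ and $L_{k+1}\preceq\frac43\lambda U_k\le\lambda^2U_k$. The next bracket is not in **N**.

If bracket $k$ is in **B** or **N**, then (14) and Lemma 6(a), (d) give $W_{k+1}\preceq2U_k/\lambda\le\lambda U_k$. When the next bracket is in **P**,

$$L_{k+1}\preceq2W_{k+1}\preceq4U_k/\lambda\le\lambda^2U_k.$$

When it is in **N**, we have $W_{k+1}\preceq U_k$. This follows from Lemma 6(a) if bracket $k$ is in **B**, and from Lemma 6(e) if it is in **N**.

Finally, suppose that bracket $k$ is in **Q**. Let $i<k$ be the last index outside **Q**, and put $j=k+1-i$. Bracket $i$ is free by Lemma 6(c), (d). Lemma 6(a), (b) gives

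$$W_{k+1}\le L_{k+1}=L_{i+1},\qquad\text{and}\qquad W_{k+1}\preceq2^{j-1}L_i\ \text{ if }j\le3.$$

Either alternative in (16) yields $W_{k+1}\le\lambda^jU_i+O(k^2)\le\lambda U_k+O(k^2)$. The next bracket is in **Q** or **P**. If it is in **P**, then $L_{k+1}\preceq2W_{k+1}$, and (16) with $j+1$ in place of $j$ yields $L_{k+1}\le\lambda^2U_k+O(k^2)$. This completes the proof of (13).

The value of $L$ changes only after a free bracket or a bracket in **P**. In these cases $L_{k+1}\le\lambda^4U_k+O(k^2)$, by (16) with $j=4$ or by Lemma 6(c). Hence $L_k=O(\lambda^k)$. □

Say that a safeguarded rule has *order $\lambda$ on $C^s$* if, whenever $f$ is $C^s$ near the limit $\alpha$ and $f''(\alpha)>0$, there are $C,\beta>0$ with $e_k\le C\exp(-\beta\lambda^k)$. Theorems 1–3 give our main conclusion.

**Corollary 1**

For $s=4$, $5$ and $6$, the largest order of a safeguarded endpoint rule on $C^s$ is $4^{1/3}$. It is attained by the Endpoint Algorithm.

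## 7. COMPARISONS

The function values are essential for superlinear contraction of the bracket. Suppose that a safeguarded rule ignores $F$, as does any rule that depends only on the endpoint data for the equation $f'=0$. Given $d_0<0<d_1$, choose $F$ so that $q=-\eta/2$. Lemma 2 shows that $\psi\ge\eta$. In a regular run it follows that $w_+\ge\min\{\eta,1/3\}\,w$, so the widths converge only linearly.

In the other direction, very little memory is needed to recover the rate of [1]. Let the scheme carry one bit, initially clear, and use the first of the following steps that applies.

*One-Bit Algorithm*

**Step 1.** If $d_0=0$, $d_1\le0$ or $m>3/5$, take $\psi=1/2$.

**Step 2.** If $m\ge1/5$, take $\psi=m/0.99$ and clear the bit.

**Step 3.** If the bit is clear, take $\psi=m/(1-2m^2)$. Set the bit if the new bracket is $[c,b]$.

**Step 4.** Otherwise take $\psi=1/2$.

**Theorem 4**

The One-Bit Algorithm satisfies $w_{k+2}\le\frac45w_k$ for every differentiable $f$. If $f$ is $C^4$ near the limit $\alpha$ and $f''(\alpha)>0$, then either $a_k=\alpha$ for all large $k$, or $w_k\le C\exp(-\beta2^k)$ for some $C,\beta>0$.

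*Proof.* Steps 1, 2 and 4 have $1/5\le\psi\le4/5$. Step 3 either gives $w_+\le w/4$ or sets the bit, in which case a different step follows. This proves the first assertion.

Consider a regular run and large $k$, and fix a small $\varepsilon>0$. If Step 3 is used with $w\le\varepsilon m$, then Lemma 4(b) shows that the new bracket is $[c,a]$ and

$$1.9m^2\le m_+\le2.1m^2,\qquad w_+\le1.1mw\le\varepsilon m_+.$$

The same situation then recurs forever. Since $2.1m<1$, the required bound follows.

Step 2 produces this situation, because it gives $m_+=0.01+o(1)$. Step 4 multiplies $m$ by $2+o(1)$ and is repeated until Step 2 is reached. The only remaining possibility is that every late iteration uses Step 3 with $m<w/\varepsilon$ and leaves the bit clear. Then $w_+\le1.1w^2/\varepsilon$, which again gives the bound. □

*Table 2. Safeguarded affine invariant schemes at a nondegenerate minimizer*

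| Information used to choose $c$ | Smoothness | Result |
|---|---|---|
| Endpoint derivatives | $C^4$ | Widths converge linearly in regular runs |
| Endpoint values and derivatives | $C^4$, $C^5$ or $C^6$ | Best order is $4^{1/3}$ |
| Endpoint values and derivatives | Entire | Best order lies between $4^{1/3}$ and $8^{1/4}$ |
| The same data and one bit | $C^4$ | Order $2$ is attained |

Table 2 summarizes the results. We have not determined the exact order for entire functions. The proof of Lemma 2 uses nonconvex polynomials, so the lower bounds do not cover rules whose safeguard is required only for convex objectives. The Endpoint Algorithm serves to show that the bound $4^{1/3}$ is sharp, and we make no claim about its behavior in floating point arithmetic.

## APPENDIX

### *Construction of the Hard Functions*

We prove Lemma 5. Let $f_0(x)=x^2/2+x^3/6$ and $\varepsilon_k=\varepsilon\exp(-k^2)$, where $\varepsilon>0$ is small. We construct functions $f_k$ whose minimizers $\alpha_k$ on $J$ lie outside $X_k$. The values and derivatives of $f_k$ on $X_k$ determine $c_k$. We then choose $f_{k+1}$ to be either $f_k$ or $f_k+h_k$, where $h_k$ and $h_k'$ vanish on $X_k$.

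For (i), let $y$ be a point of $X_k$ nearest to $\alpha_k$, and let $s$ be the distance from $\alpha_k$ to $X_k\setminus\{y\}$. Fix a $C^\infty$ function $\chi$ that is supported in $(-1,1)$ and equals $1$ near $0$. Put

$$h_k(x)=\varepsilon_ks^4(x-y)^2\chi\bigl((x-\alpha_k)/s\bigr).\tag{A.1}$$

A perturbation of this form appears in [10, Lemma 4.2]. Since $|y-\alpha_k|\le s\le1/2$, its $C^6$ norm is at most an absolute constant times $\varepsilon_k$.

For (ii), put

$$h_k(x)=\varepsilon_k(x-\alpha_k)\prod_{y\in X_k}(x-y)^2.\tag{A.2}$$

For complex $z$ we have $|h_k(z)|\le\varepsilon_k(1+|z|)^{2k+5}$.

Any sum of the $h_k$ therefore converges in $C^6$ in case (i), and locally uniformly in the complex plane in case (ii). For small $\varepsilon$, its second and third derivatives are at most $1/4$ in magnitude on $J$. In case (ii) this follows from Cauchy's estimates. Hence all the functions considered satisfy $1/2\le f''\le3/2$ and $f'''\ge3/4$ on $J$. Their derivatives at $a_0$ and $b_0$ agree with those of $f_0$, so their minimizers lie between these points.

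Let $\rho_k=|h_k'(\alpha_k)|$. In both cases

$$0<\rho_k\le\varepsilon_k\operatorname{dist}(\alpha_k,X_k).$$

By the bounds on the second derivative, the minimizers of $f_k$ and $f_k+h_k$ are between $2\rho_k/3$ and $2\rho_k$ apart. At least one of them is at distance $\rho_k/3$ or more from $c_k$. Let $f_{k+1}$ be the corresponding function. For small $\varepsilon$ we then have

$$\operatorname{dist}(\alpha_{k+1},X_{k+1})\ge\rho_k/3.\tag{A.3}$$

Let $f=\lim f_k$, and let $\alpha=\lim\alpha_k$ be its minimizer on $J$. The function $f$ has the same values and derivatives as $f_k$ on $X_k$, so it generates the run just constructed.

For $y\in X_k$ and $j\ge k$ we have $|\alpha_{j+1}-\alpha_j|\le2\varepsilon_j|\alpha_j-y|$. If $\varepsilon$ is small, it follows that

$$\tfrac12|\alpha_k-y|\le|\alpha-y|\le2|\alpha_k-y|,\qquad y\in X_k.\tag{A.4}$$

Thus $\alpha$ is never evaluated, and (A.3) gives $e_{k+1}\ge\rho_k/6$.

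In case (i), $\rho_k=2\varepsilon_ks^4\operatorname{dist}(\alpha_k,X_k)$. Since $a_k$ is the best point of $X_k$, (A.4) gives $\operatorname{dist}(\alpha_k,X_k)\ge e_k/(2\sqrt3)$. Since $s$ is the second smallest distance from $\alpha_k$ to a point of $X_k$, it also gives

$$s\ge\tfrac12\min\{|y-\alpha|:y\in X_k,\ y\ne a_k\}.$$

In case (ii), (A.4) gives

$$\rho_k\ge\varepsilon_k4^{-(k+2)}\prod_{y\in X_k}|y-\alpha|^2.$$

Taking logarithms in $e_{k+1}\ge\rho_k/6$ proves both assertions. □
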